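# The Gaussian estimation error as a lower bound in constrained mean-variance optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations of portfolio estimation error assume Gaussian returns. Varga-Haszonits, Caccioli and Kondor suggested that such calculations should bound the error of a real market from below. We prove this for the variance under arbitrary convex constraints, in the limit of many assets $N$ and observations $T$ with $r=N/T<1$. The returns may have any distribution, and may switch among $o(T)$ different distributions in a way that depends on their history. We require the noise to be generically oriented with respect to the constraints, a condition that cannot be dropped. Under a mild normalization, the Gaussian result also bounds the in-sample risk from above. On the usual efficient frontier, the factors $1/(1-r)$ and $1-r$ thus become sharp, distribution-free bounds. The proof rests on an exact inequality for sample covariance matrices, obtained by removing two observations and completing a square.

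## 1 Introduction

The portfolio rule of Markowitz [1] requires a covariance matrix, and for a large portfolio this matrix is poorly estimated. The damage is commonly measured by $q_0$, the true variance of the estimated portfolio divided by that of the optimal one [2]. With the replica method, Varga-Haszonits, Caccioli and Kondor [3] found $q_0=1/(1-r)$ along the whole efficient frontier, and an in-sample variance $1-r$ times the true one. Later work treated a ban on short selling and an $\ell_1$ constraint [4]. Gaussian formulae of this kind can now be proved by comparison inequalities [5, 6], also for general convex constraints [7].

The introduction of [3] defends the Gaussian assumption with the expectation that so idealized a model gives a lower bound for the error. We ask whether this is a theorem, and whether it survives the constraints that investors impose. Discrete returns, or a volatility that reacts to past prices, might conceivably produce better samples than Gaussian noise. Moreover, once inequality constraints bind, the error is no longer given by a simple trace of the sample covariance matrix.

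The closest earlier results concern linear problems. For elliptical returns and equality constraints, El Karoui showed that risk is underestimated more than in the Gaussian case, and he computed the realized risk [8]. Mourtada [9] proved that the Gaussian design is asymptotically the easiest one for well-specified least squares. His bound concerns the trace of the inverse sample covariance matrix. This trace determines $q_0$ when the regression residual has constant conditional mean and variance, which already fails for elliptical returns. Haikin, Zamir and Gavish [10] proved extremal inequalities for the second, third and fourth spectral moments of random subframes. In another direction, message passing gives the error of separably penalized regression with a rotationally invariant design in terms of its spectrum [11, 12]. That theory does not say which spectra can arise from sampling.

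We find a restriction obeyed by every such spectrum, and show that it orders the errors of all convexly constrained problems at once. The mechanism is that an arbitrary market reaches the Gaussian level of error only with the help of a nonnegative penalty on the true variance. The actual investor has no such penalty, and so does no better. To our knowledge, both the spectral inequality and the comparison are new.

Our treatment is confined to $r<1$ and to constraints fixed before the sample is drawn. In particular, expected returns enter as given numbers. (In [3] they are estimated, under a scaling that removes their noise from the result.)

Section 2 writes the optimization as a projection and defines the Gaussian values. Section 3 states and proves the comparison, and Section 4 summarizes.

## 2 The constrained Markowitz problem as a projection

Let $\sigma$ be a positive definite covariance matrix. Let $\mathcal K\subset\mathbb R^N$ be a nonempty closed convex set of admissible weights, with $0\notin\mathcal K$. Both may depend on $N$ arbitrarily. The true optimal risk is

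$$\sigma^{*2}=\min_{w\in\mathcal K}w^\top\sigma w. \tag{1}$$

The budget and return constraints make $\mathcal K$ an affine subspace. One may add a ban on short positions, position limits, or bounds on any norm of $w$.

The substitution $v=\sigma^{1/2}w/\sigma^*$ maps $\mathcal K$ to a convex set $K$ at distance 1 from the origin, and the relative true risk becomes $|v|^2$. The Euclidean projection $\Pi$ onto $K$ satisfies

$$|\Pi p-\Pi p'|^2\le (p-p')\cdot(\Pi p-\Pi p'),\qquad (p-\Pi p)\cdot(v-\Pi p)\le0\quad(v\in K). \tag{2}$$

Throughout, $g$ denotes a centred Gaussian vector with covariance $I/N$. Define

$$\rho(s)=\big(\mathbb E|\Pi(sg)|^2\big)^{1/2},\qquad \omega(s)=\mathbb E\,g\cdot\Pi(sg),\qquad \alpha(s)=\omega(s)/s. \tag{3}$$

By (2), $\rho$ is 1-Lipschitz. Also $\rho\ge\rho(0)=1$, and (2) with $p'=0$ gives

$$(\rho-1)^2\le\alpha s^2\le s^2. \tag{4}$$

Since $r<1$, the equation

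$$s=\sqrt r\,\rho(s) \tag{5}$$

has a unique solution $s_G$. A subscript $G$ marks values at $s_G$, and we have $\rho_G\le1/(1-\sqrt r)$. We shall see that the Gaussian out-of-sample and in-sample risks are

$$q_0^G=\rho_G^2,\qquad q_{\rm in}^G=(\rho_G-\sqrt r\,\omega_G)^2=\rho_G^2(1-r\alpha_G)^2. \tag{6}$$

With only the budget and return constraints, $\alpha=1-2/N$ and $\rho^2=1+\alpha s^2$. Then (6) tends to the values $1/(1-r)$ and $1-r$ of [3].

We need one comparison between different values of $s$. The point $\Pi(sg)$ minimizes the strongly convex function $|v|^2-2sg\cdot v$ on $K$. Hence

$$\rho(s')^2-2s\,\omega(s')\ \ge\ \rho(s)^2-2s\,\omega(s)+\mathbb E|\Pi(sg)-\Pi(s'g)|^2.$$

The last term is at least $(\omega(s)-\omega(s'))^2$. Applying this to the pair $s,s_G$ in both orders, we get

$$\frac{\rho_G^2-\rho(s)^2}{2s_G}\le\omega_G-\omega(s)\le\sqrt{\rho_G^2-\rho(s)^2}\qquad\text{whenever }s\ge0,\ \rho(s)\le\rho_G. \tag{7}$$

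## 3 Sensitivity to noise for arbitrary returns

As in [3], we express the returns through standardized variables:

$$x_t=\mu+\sigma^{1/2}Oz_t,\qquad t=1,\dots,T, \tag{8}$$

where $O$ is an orthogonal matrix. Every distribution with mean $\mu$ and covariance $\sigma$ has this form, with $z_t$ of mean zero and covariance $I$.

For Gaussian $z_t$ the matrix $O$ is irrelevant. Otherwise it determines how the special directions of the noise lie relative to the constraints. We draw $O$ from the Haar measure, independently of the $z_t$. Our statements therefore hold for all orientations outside a set of vanishing measure.

For the $z_t$ we allow $m=o(T)$ *regimes*, with arbitrary distributions $P_1,\dots,P_m$ on $\mathbb R^N$. Before each period a regime is selected, by any rule using the past and independent randomness, and $z_t$ is a fresh draw from that regime. The i.i.d. case is $m=1$. The lower bound uses no moments of the $P_j$; standardization serves only to interpret $\sigma$ as the true covariance.

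Let $S=T^{-1}\sum_t(z_t-\bar z)(z_t-\bar z)^\top$. For an $N\times N$ matrix $B$ write $\tilde B=OBO^\top$ and $\langle B\rangle=N^{-1}\operatorname{Tr}B$. The sample covariance of the returns is $\sigma^{1/2}\tilde S\sigma^{1/2}$. When $S$ is invertible, the estimated portfolio and its two relative risks are

$$\hat v=\operatorname*{arg\,min}_{v\in K}v^\top\tilde Sv,\qquad q_0=|\hat v|^2,\qquad q_{\rm in}=\hat v^\top\tilde S\hat v. \tag{9}$$

**Theorem.** *Let $N,T\to\infty$ with $r=N/T$ in a compact subset of $(0,1)$, and let $m=o(T)$. For every $\varepsilon>0$, the following hold with probability tending to one.*

*(i) If the $z_t$ are independent standard normal vectors, then $|q_0-q_0^G|\le\varepsilon$ and $|q_{\rm in}-q_{\rm in}^G|\le\varepsilon$.*

*(ii) For arbitrary regimes and switching rules, either $S$ is singular or*
$$q_0\ge q_0^G-\varepsilon.$$

*(iii) If in addition $\langle S\rangle\le1+o(1)$ and $\|S\|=o(N)$ in probability, then either $S$ is singular or*
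$$q_{\rm in}\le q_{\rm in}^G+\varepsilon.$$

Part (i) is a result of the type known from [6, 7]. We include its short proof because it shows that (ii) and (iii) are sharp for every $\mathcal K$. Below, $o(1)$ denotes convergence to zero in probability, and "with high probability" means with probability tending to one.

### 3.1 The cavity inequality

We describe the spectrum of $S$ by the following functions of $\lambda>0$:

$$W=\lambda(S+\lambda)^{-1},\qquad a=\langle W\rangle,\qquad b=\langle W^2\rangle,\qquad k=1-a,\qquad V=1-\frac{a^2}{b}. \tag{10}$$

Since $a^2\le b\le a$, we have $0\le V\le k$.

It is convenient first to let the sample size fluctuate. Take a Poisson process on $\mathbb R^N$ whose intensity $\nu$ is any measure of total mass $T$. Put $M=\sum_uuu^\top$, where the sum runs over its points with multiplicity. Let $\bar a,\bar b,\bar k$ be the expectations of $a,b,k$ with $M$ in place of $S$.

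**Lemma 1.** *For every $N$, $T$, $\nu$ and $\lambda>0$,*

$$1-\bar a^2/\bar b\ \ge\ r\bar k^2. \tag{11}$$

*Proof.* Write $A=(M+\lambda)^{-1}$ and $A_{uu'}=u^\top Au'$. For real $\theta$,

$$\operatorname{Tr}\big[(M-\theta)^2A^2\big]-\sum_uA_{uu}^2=\theta^2\operatorname{Tr}A^2-2\theta\sum_u|Au|^2+\sum_{u\ne u'}A_{uu'}^2. \tag{12}$$

We use the Mecke formula [13, Theorem 4.4]. It says that the expected sum of a nonnegative function over ordered tuples of distinct points equals the integral, against the product of intensities, of its expectation with those points added to the process.

Adding $u$ replaces $Au$ by $Au/(1+A_{uu})$. Adding both $u$ and $u'$ replaces $A_{uu'}$ by

$$\frac{A_{uu'}}{(1+A_{uu})(1+A_{u'u'})-A_{uu'}^2}.$$

Both statements follow from the Woodbury identity. The last denominator is positive, so omitting $A_{uu'}^2$ from it can only decrease the square of the fraction.

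Define the random matrix

$$B=\int\frac{uu^\top}{(1+A_{uu})^2}\,d\nu(u).$$

All terms below are integrable, because $\operatorname{Tr}AB\le T/4$ and $\|A\|\le1/\lambda$. The expectation of (12) is at least

$$\mathbb E\big[\theta^2\operatorname{Tr}A^2-2\theta\operatorname{Tr}A^2B+\operatorname{Tr}ABAB\big]=\mathbb E\operatorname{Tr}\big[A^{1/2}(B-\theta)A^{1/2}\big]^2\ge0.$$

The expected number of points is $T$, and $\mathbb E\sum_uA_{uu}=N\bar k$. By Cauchy–Schwarz, $\mathbb E\sum_uA_{uu}^2\ge N^2\bar k^2/T$. With $\zeta=1+\theta/\lambda$ we have $(M-\theta)A=I-\zeta\lambda A$, and therefore

$$1-2\zeta\bar a+\zeta^2\bar b\ge r\bar k^2.$$

Take $\zeta=\bar a/\bar b$. ∎

Combining a Poisson number of terms with a remainder of definite sign is familiar from the bounds of Franz and Leone for diluted spin glasses [14].

The inequality has a useful integrated form. From $\lambda a'=a-b$ one finds that

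$$\Theta(\lambda)=\frac{\lambda k}{a(1-rk)}\qquad\text{satisfies}\qquad \lambda\,\frac{d\ln\Theta}{d\lambda}=\frac{b(1-rk^2)-a^2}{ak(1-rk)}. \tag{13}$$

The same identity holds for the function $\bar\Theta$ formed from $\bar a$ and $\bar k$. By Lemma 1, $\bar\Theta$ is nondecreasing.

In this notation, the Marchenko–Pastur equation for the Gaussian spectrum [15] reads $\Theta\equiv1$. That spectrum therefore satisfies $V=rk^2$ for every $\lambda$.

### 3.2 From averages to individual samples

**Lemma 2.** *Let $n_j$ be the number of periods spent in regime $j$. Let $\nu$ be the image of $\sum_jn_jP_j$ under $z\mapsto z/\sqrt T$, and compute $\bar a,\bar b$ for this intensity. Then*

$$\sup_{\lambda>0}\big(|a-\bar a|+|b-\bar b|\big)=o(1). \tag{14}$$

*Proof.* We may generate the sample by preparing an independent i.i.d. sequence for each regime, and reading in each period the next unused term of the selected sequence. The sample then consists of the first $n_j$ terms of sequence $j$, for $j=1,\dots,m$.

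First fix deterministic counts $n_j$. We use the rank argument of [16]. By interlacing, a rank one change of the data matrix changes $a$ and $b$ by at most $2/N$. In particular, centring is negligible. McDiarmid's inequality bounds the probability that either uncentred quantity deviates from its mean by $\delta$ by $2e^{-\delta^2N^2/(2T)}$.

Replacing each $n_j$ by an independent Poisson variable of mean $n_j$ produces the process of Lemma 1. On average this adds or removes at most $\sum_j\sqrt{n_j}\le\sqrt{mT}=o(N)$ observations. So the means differ from $\bar a,\bar b$ by $o(1)$, uniformly in $\lambda$ and in the counts.

All these functions of $\lambda$ are continuous and nondecreasing, with values in $[0,1]$. Thus $O(1/\delta)$ values of $\lambda$, including the limits $0$ and $\infty$, control the supremum to accuracy $O(\delta)$.

Finally, there are only $\binom{T+m-1}{m-1}=e^{o(N)}$ possible vectors of counts. A union bound covers all of them, including the one produced by the switching rule. ∎

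This is the only place where the model for $z_t$ enters. Since (14) survives any change of rank $o(N)$ in the data, we may also add $o(N)$ factors with arbitrary dynamics, independent of $O$.

We may likewise multiply i.i.d. vectors by a scalar volatility determined by the past, as in a GARCH model, if it stays between two fixed powers of $T$. Rounding the volatility to a power of $1+T^{-1/2}$ leaves $o(T)$ regimes, and changes the uncentred eigenvalues by factors $1+o(1)$.

### 3.3 The approximate saddle point

Let $s$ lie in a compact subset of $(0,\infty)$, and evaluate $\rho,\omega,\alpha$ at $s$. Suppose that $r':=s^2/\rho^2\le r$, and put

$$\phi(p)=\Pi p-\alpha p,\qquad \gamma=\frac{s^2}{\rho^2-\alpha^2s^2}=\frac{r'}{1-r'\alpha^2}. \tag{15}$$

Then $\mathbb E\,g\cdot\phi(sg)=0$ and $\mathbb E|\phi(sg)|^2=s^2/\gamma$.

**Lemma 3.** *Let $\Psi$ be a non-random symmetric matrix of bounded norm, with $\langle\Psi\rangle=o(1)$ and $\langle\Psi^2\rangle=\gamma+o(1)$. For every $\delta>0$, with high probability there is a vector $p$ such that*

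$$|p-\tilde\Psi\phi(p)|\le\delta,\quad |p|=s+o(1),\quad|\Pi p|=\rho+o(1),\quad p\cdot\Pi p=\alpha s^2+o(1). \tag{16}$$

The proof uses the iteration of vector approximate message passing [11] and Bolthausen's conditioning method [17]. We give it in full because $K$ is arbitrary.

*Proof.* Let $p,p'$ be jointly Gaussian copies of $sg$ with correlation $\chi\in[0,1]$. Conditioning on $p$ shows that $\mathbb E\,p'\cdot\phi(p)=0$. Define

$$\Phi(\chi)=\gamma s^{-2}\,\mathbb E\,\phi(p)\cdot\phi(p').$$

By the Hermite expansion, $\Phi$ is nonnegative and nondecreasing, and $\Phi(1)=1$.

We have $\mathbb E(p-p')\cdot(\Pi p-\Pi p')=\alpha\,\mathbb E|p-p'|^2$. Together with (2), this gives

$$\mathbb E|\phi(p)-\phi(p')|^2\le\alpha(1-\alpha)\,\mathbb E|p-p'|^2.$$

Hence $1-\Phi(\chi)\le\gamma\alpha(1-\alpha)(1-\chi)\le r(1-\chi)$. The sequence $\chi_0=0$, $\chi_{j+1}=\Phi(\chi_j)$ is therefore nondecreasing, with $1-\chi_j\le r^j$.

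Fix $\eta\in(0,1)$, and let $J$ be the first index with $1-\chi_J\le\eta$. This index is bounded in $N$. Set $\Gamma_{ii}=1$, and $\Gamma_{ij}=\chi_{\min(i,j)}$ for $i\neq j$. The matrix $(\Gamma_{ij})_{1\le i,j\le J}$ has all eigenvalues at least $\eta$. Indeed, it is the positive semidefinite matrix $(\chi_{\min(i,j,J-1)})$ plus a diagonal matrix with entries exceeding $\eta$.

Starting from $p_0=sg$, independent of $O$, define

$$y_j=O^\top\phi(p_j),\qquad p_{j+1}=O\Psi y_j.$$

We claim that, on an enlarged probability space and up to errors of norm $o(1)$:

- $p_0,\dots,p_J$ form a centred Gaussian family with covariances $s^2\Gamma_{ij}I/N$;
- $y_0,\dots,y_J$ form a centred Gaussian family with covariances $\gamma^{-1}s^2\Gamma_{i+1,j+1}I/N$.

We argue by induction in the order $p_0,y_0,p_1,\dots,p_J,y_J$. The maps $\phi$ and $\Psi$ are Lipschitz. So, for vectors already covered by the claim, Gaussian concentration gives

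$$\begin{aligned}p_i\cdot\phi(p_j)&=o(1),&\phi(p_i)\cdot\phi(p_j)&=\gamma^{-1}s^2\Gamma_{i+1,j+1}+o(1),\\ y_i\cdot\Psi y_j&=o(1),&\Psi y_i\cdot\Psi y_j&=s^2\Gamma_{i+1,j+1}+o(1).\end{aligned} \tag{17}$$

Condition on the vectors constructed so far. The relations $Oy_i=\phi(p_i)$ and $O\Psi y_i=p_{i+1}$ already used fix $O$ on a subspace of bounded dimension. Between the orthogonal complements, $O$ remains Haar distributed. The Gram matrix of the vectors spanning the known subspace is block diagonal up to $o(1)$, and its inverse is bounded by the eigenvalue estimate above.

To obtain $y_j$, project $\phi(p_j)$ on the span of $\phi(p_i)$ and $p_{i+1}$, $i<j$. By (17),

$$\phi(p_j)=\sum_{i<j}\beta_i\phi(p_i)+\xi+o(1),\qquad|\xi|=\beta+o(1),$$

with $\xi$ orthogonal to that span. Here the $\beta_i$ and $\beta^2$ are the regression coefficients and residual variance of the matrix $\gamma^{-1}s^2\Gamma_{i+1,j+1}$.

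The direction of $O^\top\xi$ is uniform in a subspace of bounded codimension. Therefore

$$y_j=\sum_{i<j}\beta_iy_i+\beta g'+o(1),$$

where $g'$ is a copy of $g$ independent of the past. This proves the claim for $y_j$.

Next project $\Psi y_j$ on the span of $y_0,\dots,y_j$ and $\Psi y_0,\dots,\Psi y_{j-1}$. The second line of (17) gives in the same way

$$p_{j+1}=\sum_{i<j}\beta_ip_{i+1}+\sqrt\gamma\,\beta g''+o(1),$$

with another fresh copy $g''$. This proves the claim for $p_{j+1}$.

Finally,

$$|p_J-\tilde\Psi\phi(p_J)|=|\Psi(y_{J-1}-y_J)|=O(\sqrt\eta)+o(1).$$

Take $\eta$ small and $p=p_J$. The other assertions in (16) follow by Gaussian concentration. ∎

Since $O$ is independent of $S$, we may condition on $S$ and apply the lemma to a matrix $\Psi$ built from it.

### 3.4 The Gaussian market

For Gaussian returns the spectrum of $S$ follows the Marchenko–Pastur law, and its extreme eigenvalues approach $(1\pm\sqrt r)^2$ [15]. Take $s=s_G$, so that $r'=r$, and put

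$$R=1-r\alpha,\qquad\Psi=(R-S)\big((1-\alpha)R+\alpha S\big)^{-1}.$$

The norm of $\Psi$ is bounded uniformly in $\alpha\in[0,1]$.

For $0<\alpha<1$, set $\lambda=(1-\alpha)R/\alpha$. Then $\Psi=(W-1+\alpha)/(\alpha(1-\alpha))$. For the limiting spectrum, $\Theta=1$ gives $k=\alpha$, and hence $V=r\alpha^2$. It follows that $\langle\Psi\rangle=o(1)$ and $\langle\Psi^2\rangle=\gamma+o(1)$. By equicontinuity in $\alpha$, this holds uniformly on $[0,1]$.

Take $p$ from Lemma 3 and let $v_1=\Pi p$. Multiplying the first relation in (16) by $(1-\alpha)R+\alpha\tilde S$ yields

$$\tilde Sv_1=-R(p-v_1)+O(\delta).$$

Optimality of $\hat v$ gives $\tilde S\hat v\cdot(\hat v-v_1)\le0$. With (2), we obtain

$$(\hat v-v_1)^\top\tilde S(\hat v-v_1)\le O(\delta)\,|\hat v-v_1|,$$

so $\hat v=v_1+O(\delta)$. As $\delta$ is arbitrary, (16) gives

$$q_0=\rho_G^2+o(1),\qquad q_{\rm in}=R(\rho_G^2-\alpha s_G^2)+o(1)=q_{\rm in}^G+o(1).$$

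This proves (i).

### 3.5 The meaning of the cavity inequality: a hidden regularizer

We return to arbitrary returns and assume that $S$ is invertible. Fix a small $\varepsilon\le1-r$. It suffices to prove (ii) and (iii) with errors that vanish as $\varepsilon\to0$. From now on, $c$ and $C$ are positive constants depending only on $\varepsilon$ and the range of $r$.

If $\rho_G\le1+2\varepsilon$, then (ii) follows from $q_0\ge1$. Otherwise choose $s<s_G$ with $\rho=\rho(s)=\rho_G-\varepsilon$. By (4), $s\ge c$ and $\alpha\ge c$. The Lipschitz property gives $s\le s_G-\varepsilon$, so $s/\rho\le\sqrt r-\varepsilon(1-\sqrt r)/\rho$. Thus

$$c\le r'\le r-c.$$

Put $V_0=r'\alpha^2=\omega^2/\rho^2$. Using (7) and $\omega/\rho\le\sqrt r$, we find

$$\frac{\omega_G}{\rho_G}-\sqrt{V_0}=\frac{\omega_G-\omega-\varepsilon\omega/\rho}{\rho_G}\ge\frac{\varepsilon}{\rho_G}\Big(\frac{1-\varepsilon/2}{\sqrt r}-\sqrt r\Big)\ge c. \tag{18}$$

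We now tune $\lambda$. As $\lambda$ runs from $0$ to $\infty$, $k$ falls continuously from 1 to 0. Consider the point where $k=\alpha\sqrt{(r+r')/(2r)}$. There $k\le\alpha-c$, so $b\ge a^2\ge c$. Lemmas 1 and 2 give, with high probability,

$$V\ge rk^2-o(1)>V_0$$

at that point. Since $V\to0$ as $\lambda\to\infty$, there is a larger $\lambda$ at which

$$V=V_0,\qquad V_0\le k\le\alpha-c,\qquad a\ge c. \tag{19}$$

Fix this $\lambda$, and put $\Psi=(W-a)/(a\alpha)$. This matrix is bounded and traceless, and

$$\langle\Psi^2\rangle=\frac{V_0}{\alpha^2(1-V_0)}=\gamma.$$

Take $p$ from Lemma 3, and define

$$v_1=\Pi p,\qquad y=\phi(p)/a,\qquad v_2=\tilde Wy,\qquad H=\tilde S/\lambda.$$

The three vectors have norm at most $C$. Since $v_1-v_2=\alpha(p-\tilde\Psi\phi(p))$, we have $|v_1-v_2|\le\delta$. Moreover $Hv_2=y-v_2$. Substituting for $y$ gives

$$Hv_2+\kappa v_1=-\frac\alpha a(p-v_1)+O(\delta),\qquad \kappa=\frac{\alpha-k}{a}\ge c. \tag{20}$$

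By (2), $p-v_1$ is an outward normal to $K$ at $v_1$. So (20) is the approximate optimality condition for minimizing $v^\top Hv+\kappa|v|^2$ on $K$. In other words, a true risk just below the Gaussian value is reached when the true variance is penalized. The role of the cavity inequality was to make $\kappa$ positive.

### 3.6 The stability of the approximate saddle point

We have assumed no upper bound on $H$. The small difference between $v_2$ and the admissible point $v_1$ could therefore carry a large in-sample risk. We correct it exactly in the dangerous directions.

Let $U$ be the span of the eigenvectors of $H$ with eigenvalue above $L$. Let $d$ be its dimension and $P_U$ the orthogonal projection on it. On $U$ we have $\tilde W\le1/L$, so by Cauchy–Schwarz

$$a\le1/L+\sqrt{b(1-d/N)}.$$

Hence $d/N\le V_0+C/L$. By (18), we can fix a constant $L$ for which

$$\omega_G-\rho_G\sqrt{d/N}\ge c. \tag{21}$$

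Let $K_0=\{v\in K:|v|\le\rho_G+1\}$. We claim that for a constant $c_1>0$, with high probability,

$$P_UK_0\supset\{e\in U:|e|\le c_1\}. \tag{22}$$

We may assume $d\ge1$. Given $S$, the subspace $U$ is distributed as the row space of a $d\times N$ matrix $X$ with independent $N(0,1/N)$ entries. Gordon's inequality [5], in the form of [6, Theorem II.1(i)], states that for compact $K_0$ and real $\theta$,

$$\mathbb P\Big(\min_{|u|=1}\max_{v\in K_0}u^\top Xv<\theta\Big)\le2\,\mathbb P\Big(\min_{|u|=1}\max_{v\in K_0}\big(g\cdot v+|v|\,h\cdot u\big)\le\theta\Big),$$

where $h\sim N(0,I_d/N)$ is independent of $g$.

On the right choose $v=\Pi(s_Gg)$, which lies in $K_0$ with high probability. By (21), the min-max on the right is at least $c-o(1)$. So, with high probability, the convex set $XK_0$ contains the centred ball of radius $c/2$, and also $\|X\|\le3$. For $e\in U$ with $|e|\le c/6$ we can then solve $Xv=Xe$ with $v\in K_0$. This means $P_Uv=e$, which proves (22).

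Put $\theta=\delta/c_1$, and choose $v_3\in K_0$ with $\theta P_Uv_3=-P_U(v_1-v_2)$. By convexity, $K$ contains

$$\frac{v_1+\theta v_3}{1+\theta}=\frac{v_2+e}{1+\theta},\qquad\text{where } e\perp U,\quad|e|\le C\delta.$$

Since $|Hv_2|\le C$ and $e^\top He\le L|e|^2$, optimality of $\hat v$ gives

$$\hat v^\top H\hat v\le v_2^\top Hv_2+C\delta. \tag{23}$$

Now suppose that $|\hat v|\le|v_1|$. Convexity of the quadratic form, followed by (20) and (2), gives

$$\hat v^\top H\hat v-v_2^\top Hv_2\ \ge\ 2Hv_2\cdot(\hat v-v_2)\ \ge\ 2\kappa\,|v_1|\big(|v_1|-|\hat v|\big)-C\delta.$$

Comparing with (23), we find in every case

$$|\hat v|\ge|v_1|-C\delta=\rho_G-\varepsilon-C\delta+o(1).$$

Taking first $\delta$ and then $\varepsilon$ to zero proves (ii).

### 3.7 The in-sample risk

Assume the hypotheses of (iii). First let $\rho_G\le1+2\varepsilon$. Then (7) with $s=0$ gives $q_{\rm in}^G=1+O(\sqrt\varepsilon)$.

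The true optimum $\Pi0$ is an admissible unit vector. Given $S$, its in-sample risk has mean $\langle S\rangle$ and variance at most $2\|S\|\langle S\rangle/N=o(1)$. Hence $q_{\rm in}\le1+o(1)$, as required.

Otherwise we use the preceding construction. By (16),

$$v_2^\top Hv_2=v_1\cdot(y-v_1)+O(\delta)=\rho^2\,\frac{k-V_0}{a}+O(\delta)+o(1). \tag{24}$$

For small $\delta$, choose $\lambda_1>\lambda$ with $k(\lambda_1)=\delta$. At both $\lambda$ and $\lambda_1$, Lemma 2 gives $\Theta/\bar\Theta=1+o(1)$. Since $\bar\Theta$ is nondecreasing and $\lambda_1k(\lambda_1)\le\langle S\rangle$, we obtain

$$\frac{\lambda k}{a(1-rk)}\le\frac{1+o(1)}{(1-\delta)^2}.$$

In particular, $\lambda\le C$. Multiplying (23) by $\lambda$ and using (24) gives

$$q_{\rm in}\le\rho^2(1-rk)\Big(1-\frac{V_0}{k}\Big)+C\delta+o(1).$$

Because $rk+V_0/k\ge2\sqrt{rV_0}$, the first term is at most

$$\rho^2\big(1-\sqrt{rV_0}\big)^2=(\rho-\sqrt r\,\omega)^2.$$

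By (7), this equals $q_{\rm in}^G+O(\sqrt\varepsilon)$, with an implied constant independent of $\varepsilon$. The theorem is proved. ∎

### 3.8 The role of the assumptions

Two examples show that the lower bound needs both of its assumptions. In each, $\sigma=I$ and only the budget constraint is imposed, so $q_0^G=1/(1-r)+o(1)$.

*The orientation.* Let $r<1/2$. With probability $1/2$, let $z_t=\pm\sqrt2\,e_1$ with a random sign. Otherwise let its first coordinate vanish and the others be independent $N(0,2)$. These vectors are i.i.d. and standardized.

Choose $O$ so that $Oe_1$ points along the equally weighted portfolio. The block of $S$ orthogonal to $e_1$ has a bounded inverse with high probability. Its coupling to $e_1$ comes only from centring and has norm $o(1)$. Hence $q_0\to1$ for this special orientation.

*The number of regimes.* Let $T/N\ge2$ be a fixed integer. Visit $N$ regimes cyclically, with regime $j$ producing $\pm\sqrt N e_j$ with a random sign. Then $S=I-\bar z\bar z^\top$ and $|\bar z|^2\to r$. A random constraint direction is asymptotically orthogonal to $\bar z$, so again $q_0\to1$. Thus $m=o(T)$ cannot be relaxed to $m=O(T)$.

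## 4 Summary

For $r<1$ and generically oriented noise, Gaussian returns give asymptotically the smallest estimation error in variance minimization. This holds for every covariance matrix and every convex set of admissible portfolios. The competing returns may have any distribution, and may move among $o(T)$ regimes in response to their own history. When the realized variance is normalized as in (iii), the Gaussian in-sample risk is also the least optimistic.

In the setting of [3], the conclusions are $q_0\ge1/(1-r)$ and $q_{\rm in}\le1-r$ in the limit, at each point of the efficient frontier. No distribution in this class can therefore soften the divergence at $r=1$. With short selling banned or leverage limited, the scalar equation (5) supplies the corresponding bounds.

Lemma 1 holds for all $r$, but we used $r<1$ in constructing the approximate saddle point and in proving its stability. The comparison for $r\ge1$, where constraints can keep the problem well posed, is not settled here. Neither is the comparison for other risk measures, such as Expected Shortfall.
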